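# Nonparametric instrumental regression with a bounded regressor measured once with error of unknown distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric instrumental regression when a bounded scalar endogenous regressor is observed once, with centered classical error of unknown distribution. Existing estimators need the error distribution or a second measurement. We show that the instrument can replace both, even though the disturbance is only mean independent of it. Our estimator selects the deconvolution filter under which the first stage has the shortest support. We derive its $L_2$ rate in mildly ill-posed models of known degree $s\ge2$, given a lower bound on the modulus of the error's characteristic function. If this bound is polynomial of order $\alpha$ and the structural function has smoothness $s_1$ with $\alpha<s_1\le2$, the estimator attains the optimal rate of the model without measurement error. For integer $s$ and ordinary smooth errors of known order $\alpha$, we prove that the minimax exponent is

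$$\min\Big\{\frac{s_1}{2s+2\max(s_1,\alpha)+1},\ \frac{4}{4s+4\alpha+1}\Big\}.$$

The second term is the cost of not knowing the error distribution. It can bind only when $s_1>2$.

## 1. Introduction

We consider the model

$$\begin{aligned}Y&=m(X^*)+U, & E[U|W]&=0,\\ X&=X^*+\epsilon, & \epsilon&\perp\!\!\!\perp(X^*,W),\quad E\epsilon=0.\end{aligned}\tag{1}$$

The data are a random sample of $(Y,X,W)$, and the object of interest is $m$. The latent regressor $X^*$ may be endogenous, and the measurement error $\epsilon$ may depend on $U$. The distribution of $\epsilon$ is unknown, and there is no second measurement of $X^*$.

When $m$ is linear, one instrument removes the biases from both endogeneity and measurement error. For nonparametric $m$, the instrument has usually been given only one of these tasks. Newey and Powell (2003), Hall and Horowitz (2005), and Blundell, Chen and Kristensen (2007) use it against endogeneity and observe $X^*$. Schennach (2007), Hu and Schennach (2008), and Evdokimov and Zeleneev (2024) use it against measurement error and take $X^*$ to be exogenous. Hu, Shiu and Woutersen (2016) allow both problems and identify ratios of partial effects in index models.

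Adusumilli and Otsu (2018) estimate $m$ itself in (1). They assume that the error density is known, or that it is symmetric and repeated measurements are available. Zhu *et al.* (2022) also rely on a second measurement. Let $s$ be the degree of ill-posedness, $s_1$ the smoothness of $m$, and $\alpha$ the order of an ordinary smooth error. The rate of Adusumilli and Otsu is then $n^{-s_1/(2s+2s_1+2\alpha+1)}$.

We show that this outside information is unnecessary when $X^*$ is bounded. The completeness condition that is imposed to deal with endogeneity then identifies the error distribution as well. This observation adapts an argument of Gassiat, Le Corff and Lehéricy (2022) on deconvolution of multivariate signals, which is the closest earlier work. They study density estimation at logarithmic rates (see also their 2025 erratum). Our contribution is to find how accurately $m$ can be estimated in mildly ill-posed models with $s\ge2$.

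Theorem 1 gives the rate of an estimator that uses only a lower bound on the error's characteristic function. The error may be asymmetric, or absent. For example, take $s=s_1=2$ and a Laplace error. The rate is $n^{-2/9}$ up to logarithms, which could not be improved if $X^*$ were observed. The rate of Adusumilli and Otsu, obtained for unbounded regressors with the error density known, is $n^{-2/13}$.

Theorem 2 determines the minimax exponent for integer $s$, every $s_1>0$, and ordinary smooth errors of any known order $\alpha>0$. Up to a threshold for $s_1$, which exceeds two, knowing the error distribution would not improve the exponent. Beyond the threshold the exponent stays at $4/(4s+4\alpha+1)$, even if $m$ is known to be quadratic.

Section 2 presents the estimator, Section 3 its convergence rate, and Section 4 the minimax theorem. Section 5 concludes. All proofs are in Appendix A.

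**Notation.** We regard functions of $x$ as functions on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. Write $e_k(x)=e^{\mathrm ikx}$, $f=\sum_kf_ke_k$, $\langle k\rangle=\max(1,|k|)$, and $\|f\|_{(t)}^2=2\pi\sum_k\langle k\rangle^{2t}|f_k|^2$. The $L_2$ norm is $\|\cdot\|$. For an interval $E$, the Sobolev norm of order $-s$ on $E$ is

$$|f|_E=\sup\Big\{\Big|\int f\bar g\Big|:\ g\in C_c^\infty(\operatorname{int}E),\ \|g\|_{(s)}\le1\Big\}.$$

Let $\mathcal T_J$ be the span of $\{e_k:|k|\le J\}$ and $P_J$ the projection onto it. A sequence $u$ defines the filter $T_uf=\sum_ku(k)f_ke_k$. We call a sequence or function $u$ *normalized* if $u(0)=1$ and $u(-k)=\overline{u(k)}$. Finally, $\phi(t)=Ee^{\mathrm it\epsilon}$ and $g^{\rm ft}(t)=\int_{\mathbb R}e^{\mathrm itx}g(x)dx$.

## 2. Estimator

### 2.1. General construction

**Proposition 1.** *Consider the structures satisfying (1) in which $X^*$ is bounded, $Em(X^*)^2<\infty$, and $E[g(X^*)|W]=0$ implies $g(X^*)=0$ for square integrable $g(X^*)$. In this class, the distribution of $(Y,X,W)$ determines those of $\epsilon$ and $(X^*,W)$, and determines $m$ up to a null set of $X^*$.*

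Some restriction on the tails is needed. If $(X^*,W,\epsilon)$ is normal and $m(x)=x^2$, the data are equally well explained by $m(x)=x^2-E\epsilon^2$ with no measurement error. Completeness also excludes $X^*=\pi(W)+V$ with $V$ bounded, nondegenerate and independent of $W$. In that case $V$ cannot be told apart from $\epsilon$ using $(X,W)$.

The proof of Proposition 1 uses analytic continuation. To obtain polynomial rates we use a different idea. Suppose that $X^*$ has support $I$, and define

$$(Af)(w)=\int f(x)f_{X^*W}(x,w)\,dx .$$

If $u$ is a candidate for $1/\phi$, then $E[T_uf(X)|W=\cdot]f_W=AT_{\phi u}f$. Suppose that this vanishes for all $f$ supported outside an interval $I'$ that is no longer than $I$. By completeness, $T_{\phi u}f=0$ on $I$ for such $f$. Every shift, with at most one exception, moves some point outside $I'$ into $I$. The kernel of $T_{\phi u}$ is therefore concentrated at one point, and a bounded normalized filter with this property is a translation. This suggests choosing $u$ to make $I'$ as short as possible.

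### 2.2. Shortest-support deconvolution estimator

Let $X^*\in[-1,1]$ and $W\in[0,1]$. The constants $C_0,s,s_1$ and the function $\zeta$ below come from Assumptions 1 and 2 and are treated as known. Let $\Pi_K$ be the projection of $L_2[0,1]$ onto piecewise polynomials of degree less than $\lceil s\rceil$ on $K$ equal cells, with kernel $\Pi_K(\cdot,\cdot)$. Put

$$\hat M_Kf=\frac1n\sum_{i=1}^nf(X_i)\Pi_K(W_i,\cdot),\qquad \hat y_K=\frac1n\sum_{i=1}^nY_i\Pi_K(W_i,\cdot).$$

Their means are $M_Kf=\Pi_KAT_\phi f$ and $\Pi_KAm$. Choose positive integers $J$ and $D$, and set $K=\lceil J\log J\rceil$ and $h=(\log J)^2/J$.

*Step 1: the filter.* Consider pairs $(u,L)$ such that $L\in[1/C_0,2]$, $u$ is normalized, $|u(k)|\le\zeta(|k|)$ for $|k|\le J$, and

$$\|\hat M_KT_uf\|^2\le2C_0^2\|f1_{[0,L]}\|_{(-s)}^2+2J^{-2s}\|f\|^2\quad\text{for all }f\in\mathcal T_J.\tag{2}$$

Let $(\tilde u,\tilde L)$ be such a pair with the smallest $L$. If there is none, set $\hat m=0$. For each $L$, (2) is equivalent to a linear matrix inequality in $u$.

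*Step 2: the location.* Fix a real $\ell\in C^\infty(\mathbb T)$ with $\ell(x)=x$ on $[-3,3]$. Let $\hat\mu_k=\tilde u(k)n^{-1}\sum_ie^{\mathrm ikX_i}$ and $\hat x=\arg\hat\mu_1$, and define

$$\hat c=\hat x+\sum_{|k|\le1/h}\ell_ke^{-\mathrm ik\hat x}\hat\mu_k-\frac1n\sum_{i=1}^nX_i,\qquad \hat u(k)=e^{-\mathrm ik\hat c}\tilde u(k).$$

*Step 3: the structural function.* Let $\hat m$ minimize $\|\hat M_DT_{\hat u}f-\hat y_D\|$ over real $f\in\mathcal T_D$ with $\|f\|_{(s_1)}\le C_1$. Here $C_1$ is a sufficiently large constant depending only on $(C_0,s,s_1)$.

### 2.3. Other estimation methods

The distributions of $X$ given different values of $W$ share the convolution factor $\phi$. Recovering such a factor is known in signal processing as multichannel blind deconvolution. Xu *et al.* (1995) and Moulines *et al.* (1995) solve it for finite filters without common zeros. Kundur and Hatzinakos (1998) choose an inverse filter from a support constraint in image restoration. Step 1 draws on these ideas. In our problem the channels are infinite dimensional and ill-posed, and they are estimated from a sample.

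## 3. Asymptotic theory: Convergence rates

Fix $C_0\ge1$, $s\ge2$, $s_1>0$, and a nondecreasing function $\zeta\ge1$.

**Assumption 1.** *(i) $(X^*,W)$ has a density that is bounded by $C_0$ and vanishes outside $I\times[0,1]$, where $I=[a,b]\subset[-1,1]$ is unknown and $b-a\ge1/C_0$. (ii) $m$ extends to a real function on $\mathbb T$ with $\|m\|_{(s_1)}\le C_0$, and $E[Y^2|W]\le C_0$. (iii) $E\epsilon^2\le C_0$, and $|\phi(k)|\ge1/\zeta(|k|)$ for all integers $k$.*

**Assumption 2.** *For all $f\in L_2$: (i) $C_0^{-1}|f|_I\le\|Af\|\le C_0\|f1_I\|_{(-s)}$; (ii) $\|Af\|_{H^s[0,1]}\le C_0\|f1_I\|$.*

Assumption 2 (i) is a link condition of the type used by Chen and Reiss (2011). It says that the model is mildly ill-posed of degree $s$. The two norms in it differ only in how they treat the endpoints of $I$, so the density of $X^*$ may either vanish or jump there. Assumption 2 (ii) says that $Af$ is smooth. An example with uniform marginals is $f_{X^*W}(x,w)=1+\frac12\sum_{j\ge1}j^{-s}\cos(\pi jx)\cos(\pi jw)$ on $[0,1]^2$.

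Define $Z_D=\sum_{j\ge0:\,2^j\le D}(j+1)^{1/2}2^{-js_1}\zeta(\min\{2^{j+1},D\})$.

**Theorem 1.** *Suppose that $J\to\infty$, $J^s\zeta(J)(J/n)^{1/2}\log J\to0$, and $Dh\to0$. Then, uniformly over the structures satisfying (1) and Assumptions 1 and 2,*

$$\max_{1\le k\le1/h}k^{-2}|\phi(k)\hat u(k)-1|=O_p(h^2),\tag{3}$$

$$\|(\hat m-m)1_I\|=O_p\big(D^{-s_1}+Z_DD^s(D/n)^{1/2}+h^2\big).\tag{4}$$

The term $h^2$ comes from estimating the error distribution. The factor $Z_D$ is the cost of deconvolution. It can stay bounded because the error in the estimated operator acts only on smooth functions, as in other inverse problems with a noisy operator (Hoffmann and Reiss, 2008).

### 3.1. Ordinary smooth case

Let $\zeta(k)=C_0\langle k\rangle^\alpha$ with $\alpha\ge0$, and take $J\asymp(n/\log^3n)^{1/(2s+2\alpha+1)}$. If $\alpha<s_1$, then $Z_D=O(1)$ and we take $D\asymp n^{1/(2s+2s_1+1)}$. Otherwise $Z_D=O(D^{\alpha-s_1}\log^{3/2}n)$ and we take $D\asymp n^{1/(2s+2\alpha+1)}/\log^3n$. In both cases,

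$$\|(\hat m-m)1_I\|=O_p\Big(n^{-\frac{s_1}{2s+2s_1+1}}+\big(n^{-\frac1{2s+2\alpha+1}}\log^3n\big)^{\min(s_1,2)}\Big).$$

The first term is the optimal rate when $X^*$ is observed (Chen and Reiss, 2011). It dominates whenever $\alpha<s_1\le2$.

### 3.2. Supersmooth case

Let $\zeta(k)=C_0\exp(d_1k^\sigma)$ with $d_1,\sigma>0$. Take $J=\lfloor(c_b\log n)^{1/\sigma}\rfloor$ with $0<c_b<1/(2d_1)$, and $D\asymp J/\log^3J$. Then

$$\|(\hat m-m)1_I\|=O_p\Big(\big((\log n)^{-1/\sigma}(\log\log n)^3\big)^{\min(s_1,2)}\Big).$$

For $s_1\le2$, the power of $\log n$ is the one in the known-error rate $(\log n)^{-s_1/\sigma}$ of Adusumilli and Otsu (2018).

## 4. Asymptotic theory: Minimax rate

The term $h^2$ does not shrink as $m$ becomes smoother. We now show that such a ceiling is unavoidable and find its exact exponent.

**Assumption 3.** *$s$ is an integer. For a given $\alpha>0$, $\zeta(k)=C_0\langle k\rangle^\alpha$ and $|\phi(k)|\le C_0\langle k\rangle^{-\alpha}$ for all integers $k$.*

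Let $\mathcal P$ be the class of structures satisfying (1) and Assumptions 1–3. Put

$$\gamma_1=\frac{s_1}{2s+2\max(s_1,\alpha)+1},\qquad\gamma_2=\frac4{4s+4\alpha+1}.$$

**Theorem 2.** *(i) For every $\eta>0$ there is an estimator such that, uniformly over $\mathcal P$,*

$$\|(\hat m-m)1_I\|=O_p\big(\lambda_nn^{-\gamma_1}+n^{-\gamma_2+\eta}\big),$$

*where $\lambda_n=1$ if $\alpha<s_1$ and $\lambda_n=(\log n)^{3/2}$ otherwise.*

*(ii) If $C_0$ is large enough, depending on $(s,s_1,\alpha)$, there is $\delta>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\hat m}\ \sup_{\mathcal P}P\big(\|(\hat m-m)1_I\|\ge\delta n^{-\min(\gamma_1,\gamma_2)}\big)>0.$$

*The lower bound $n^{-\gamma_1}$ holds even if the error distribution is known. The lower bound $n^{-\gamma_2}$ holds even if $m$ is known to be quadratic.*

If $\phi$ is known, Step 3 with $\hat u=1/\phi$ attains $\lambda_nn^{-\gamma_1}$. Thus ignorance of the error distribution lowers the exponent exactly when $\gamma_2<\gamma_1$. This never happens for $s_1\le2$.

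The ceiling has a simple source. An independent component of size $h$ can be assigned either to $\epsilon$ or to $X^*$, and the choice changes a quadratic $m$ by order $h^2$. The two assignments can be distinguished only by resolving the first stage at scale $h$.

The estimator in (i) refines Step 1. Condition (2) requires an accurate estimate of a whole matrix, which limits $h$ to about $n^{-1/(2s+2\alpha+1)}$. A single squared norm $\|M_Kf\|^2$ can be estimated more accurately, as is usual for quadratic functionals (Bickel and Ritov, 1988). We therefore sharpen the filter in stages, each with fresh data and low dimensional tests. This replaces the $1$ in the denominator by a number arbitrarily close to $1/2$.

## 5. Conclusion

For a bounded regressor, one instrument and one noisy measurement suffice to estimate $m$ in the mildly ill-posed models considered here. With ordinary smooth errors the rate is polynomial, and under Assumption 3 its best exponent is $\min(\gamma_1,\gamma_2)$. The estimators use the constants in the assumptions and are not adaptive. Proposition 1 also covers severely ill-posed models, but we have not derived rates for them.

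## Appendix A. Mathematical Appendix

We write "w.p.a.1" for "with probability approaching one", uniformly over the class considered. Constants denoted by $C$ or implicit in $\lesssim$ and $\asymp$ do not depend on $n$ or on the structure. Minimizers are chosen measurably.

Since $\|g-\Pi_Kg\|\lesssim K^{-s}\|g\|_{H^s}$, Assumption 2 gives, for every $K$,

$$|f|_I\lesssim\|\Pi_KAf\|+K^{-s}\|f1_I\|.\tag{5}$$

Sobolev spaces on an interval form an interpolation scale, and extension by zero is bounded at order $1/4$ (Triebel, 1983, Sections 3.3.6 and 2.8.7). Hence

$$\|f1_I\|\lesssim|f|_I^{\frac{s_1}{s+s_1}}\|f\|_{(s_1)}^{\frac s{s+s_1}},\qquad\|f1_I\|_{(1/4)}\lesssim\|f1_I\|^{1-\frac1{4s}}\|f\|_{(s)}^{\frac1{4s}}.\tag{6}$$

We also use that $\Pi_K(w,w)\lesssim K$, and that the density of $(X\bmod2\pi,W)$ is bounded by $C_0$.

### A.1. Proof of Proposition 1

For bounded $g$, the function $F_g(z)=E[g(W)e^{\mathrm izX^*}]$ is entire of exponential type. Mark an observationally equivalent structure by tildes. Then $\phi F_g=\tilde\phi\tilde F_g$ on $\mathbb R$. So $F_g\tilde F_1=\tilde F_gF_1$ near zero, and hence on $\mathbb C$.

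By completeness, for every $z\in\mathbb C$ there is $g$ with $F_g(z)\ne0$. Therefore $\tilde F_1/F_1$ has no poles, and by symmetry it has no zeros. Hadamard's factorization theorem gives $\tilde F_1/F_1=e^{\lambda z}$. Both latent regressors have mean $EX$, so $\lambda=0$.

Thus $F_g=\tilde F_g$ for all $g$, which identifies the law of $(X^*,W)$. The zeros of $F_1$ are isolated, so $\phi=\tilde\phi$. Completeness now identifies $m$ from $E[Y|W]$. ∎

### A.2. From the filter to the structural function

**Lemma 1.** *If $1\le N\le K$ and $N\log(2N)\le n$, the operator norm of $\hat M_K-M_K$ on $\mathcal T_N$ has expectation $\lesssim\{K\log(2N)/n\}^{1/2}$.*

*Proof.* We use Corollary 7.3.2 of Tropp (2015). Let $S_i$ be independent centered matrices with $\|S_i\|\le B$, $\sum ES_iS_i^*\preceq V_1$ and $\sum ES_i^*S_i\preceq V_2$. Put $v=\max_j\|V_j\|$ and $d=(\operatorname{tr}V_1+\operatorname{tr}V_2)/v$. Then

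$$E\Big\|\sum S_i\Big\|\lesssim\{v\log(1+d)\}^{1/2}+B\log(1+d).$$

Our summands are the centered versions of the rank one maps $f\mapsto n^{-1}f(X_i)\Pi_K(W_i,\cdot)$. We may take $B=C(KN)^{1/2}/n$, $V_1=(CN/n)\mathrm{Id}$ in dimension $\lceil s\rceil K$, and $V_2=(CK/n)\mathrm{Id}$ in dimension $2N+1$. Then $v=CK/n$ and $d\lesssim N$. ∎

**Lemma 2.** *Let $h\to0$ be any sequence with $\zeta(1/h)=o(h^2\sqrt n)$, and let $Dh\to0$. Let $\tilde u$ be a normalized statistic with $|\tilde u(k)|\lesssim\zeta(|k|)$. Suppose that w.p.a.1 there is a real $c$ with*

$$|\phi(k)\tilde u(k)-e^{\mathrm ikc}|\lesssim h^2k^2\quad\text{for }|k|\le1/h.\tag{7}$$

*Then Steps 2 and 3 yield (3) and (4).*

*Proof. Location.* The number $Ee^{\mathrm iX^*}$ has real part at least $\cos1$ and argument in $[-1,1]$. Hence, w.p.a.1, $\hat x\equiv c+x_0\pmod{2\pi}$ with $|x_0|\le2$.

The coefficients $\ell_k$ decay rapidly, and each sample Fourier coefficient has standard deviation at most $n^{-1/2}$. By (7), the sum over $k$ in $\hat c$ is therefore, w.p.a.1, within $O(h^2)$ of

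$$\int\ell(x-x_0)f_{X^*}(x)\,dx=EX-x_0 .$$

So $\hat c\equiv c+O(h^2)$. The sequence $r=\phi\hat u$ then satisfies $|r(k)-1|\lesssim h^2k^2$ for $|k|\le1/h$, which is (3). In particular, $|r(k)-1|\le1/2$ for $|k|\le D$.

*Approximation.* For real $v$, the second inequality in (6) and Young's inequality give

$$\|(1-P_D)(v1_I)\|\le D^{-1/4}\|v1_I\|_{(1/4)}\le\tfrac12\|v1_I\|+CD^{-s}\|v\|_{(s)}.$$

Thus $\|v1_I\|\lesssim\|P_D(v1_I)\|+D^{-s}\|v\|_{(s)}$.

Let $e=m-P_Dm$, so that $\|e\|\lesssim D^{-s_1}$. By the last inequality, the functional $(P_D(v1_I),D^{-s}v)\mapsto\int_Iev$ has norm $\lesssim D^{-s_1}$ on a subspace of $\mathcal T_D\times H^s(\mathbb T)$. The Riesz theorem gives real $g\in\mathcal T_D$ and $g'$ with $\|g\|+\|g'\|_{(s)}\lesssim D^{-s_1}$ and

$$\int_I(e-g)v=D^{-s}\langle g',v\rangle_{(s)}\quad\text{for all }v.$$

Hence $m_D=P_Dm+g$ satisfies $\|m_D\|_{(s_1)}\lesssim1$ and $\|A(m_D-m)\|\lesssim D^{-s-s_1}$.

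*Estimation.* Let $\xi_n$ be the sum of $\|\hat y_D-\Pi_DAm\|$ and the supremum of $\|(\hat M_D-M_D)T_{\hat u}f\|$ over the feasible set of Step 3. The first term has second moment $\lesssim D/n$. For the second, split $f$ into the frequency bands $2^j\le\langle k\rangle<2^{j+1}$ and apply Lemma 1 to each. This gives $E\xi_n\lesssim Z_D(D/n)^{1/2}$.

If $C_1$ is large enough, $T_{1/r}m_D$ is feasible. Comparing it with $\hat m$ gives

$$\|\Pi_DAf\|\lesssim D^{-s-s_1}+\xi_n,\qquad f=T_r\hat m-m.$$

Since $\|f\|_{(s_1)}\lesssim1$, (6) gives $\|f1_I\|\le\delta D^s|f|_I+C_\delta D^{-s_1}$ for every $\delta>0$. Insert (5) with $K=D$ and take $\delta$ small. We obtain $\|f1_I\|\lesssim D^{-s_1}+D^s\xi_n$. Finally,

$$\|T_r\hat m-\hat m\|\lesssim h^2\max_{1\le k\le D}k^{2-s_1}\lesssim h^2+D^{-s_1}.$$

This proves (4). If $\hat u=1/\phi$, then $r=1$ and the term $h^2$ is absent. ∎

### A.3. A localization lemma

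Fix $\psi\in C_c^\infty(-2,2)$ with $0\le\psi\le1$ and $\psi=1$ on $[-1,1]$. Put $d_*=1/(20C_0)$. The *packet* with center $x$, frequency $t\in\mathbb R$ and width $d\le d_*$ is the periodization of

$$p_{x,t,d}(y)=d^{-1/2}\psi((y-x)/d)e^{\mathrm it(y-x)}.$$

For every $N$, its Fourier coefficients satisfy

$$|p_k|\le C_Nd^{1/2}(1+d|k-t|)^{-N}.\tag{8}$$

A packet is *exterior* to an arc if its center is at distance at least $3d$ from the arc.

For large $J$, not necessarily an integer, let $H=J/\log^2J$ and

$$\chi_J(k)=\exp\{-k^2\log^2J/(2J^2)\}1\{|k|\le J\}.$$

Let $p^\circ$ be the convolution of $p$ with the restriction to $[-1/H,1/H]$ of the centered normal density with standard deviation $(\log J)/J$. Then $p^\circ$ is supported within distance $2d+1/H$ of $x$, and

$$|p^\circ_k|\le|p_k|,\qquad\|T_{\chi_J}p-p^\circ\|\le3e^{-(\log^2J)/2}\|p\|.\tag{9}$$

For a finitely supported sequence $q$, the filter $T_q$ is convolution with $\kappa=(2\pi)^{-1}\sum q(k)e_k$, and $q(k)=\int_{\mathbb T}\kappa e_{-k}$. Let $\theta\in C_c^\infty(-\frac12,\frac12)$, $d\le d_*$, and $y_0=x_0+z_0\in[a+d,b-d]$. We claim that, with $\tau=t+\xi/d$,

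$$\Big|\int_{\mathbb R}\kappa(z)\theta\Big(\frac{z-z_0}d\Big)e^{-\mathrm itz}dz\Big|\lesssim\int|\theta^{\rm ft}(\xi)|\,(|\tau|+1/d)^s\,|T_qp_{x_0,\tau,d}|_I\,d\xi.\tag{10}$$

To see this, fix a real $\gamma\in C_c^\infty(-\frac12,\frac12)$ with integral one. The integral on the left equals

$$\frac1d\iint\kappa(y-x)\theta\Big(\frac{y-x-z_0}d\Big)e^{-\mathrm it(y-x)}\gamma\Big(\frac{y-y_0}d\Big)\psi\Big(\frac{x-x_0}d\Big)dx\,dy,$$

because the last factor is one wherever the product of the others is nonzero. Fourier inversion of $\theta$ turns this into

$$\frac{e^{-\mathrm itz_0}}{2\pi}\int\theta^{\rm ft}(\xi)\langle T_qp_{x_0,\tau,d},g_\tau\rangle d\xi,\qquad g_\tau(y)=d^{-1/2}\gamma\Big(\frac{y-y_0}d\Big)e^{\mathrm i\tau(y-y_0)}.$$

The function $g_\tau$ is supported inside $I$, and $\|g_\tau\|_{(s)}\lesssim(|\tau|+1/d)^s$. This proves (10).

**Lemma 3.** *Let $1/H\le d_0\le d_*$, and let $r$ be normalized with $\|r\chi_J\|_\infty\lesssim1$. Suppose that $|T_{r\chi_J}p|_I\lesssim J^{-s}$ for all packets exterior to $I$ with width in $[d_0,d_*]$. For large $J$ there is a normalized smooth function $\rho$ on $[-H,H]$ such that*

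$$|\rho^{(l)}|\le C_ld_0^l\quad(l\ge0),\qquad|r(k)-\rho(k)|\le\frac{(|k|/H)^s}{\log J}\quad(|k|\le H).\tag{11}$$

*Moreover, for some real $c$, $|r(k)-e^{\mathrm ikc}|\lesssim d_0^2k^2$ for $|k|\le1/d_0$.*

*Proof.* Let $q=r\chi_J$. Take a smooth real partition of unity on $\mathbb T$ consisting of $\theta_0(z/d_0)$ and $O(\log J)$ functions $\theta_i((z-z_i)/d_i)$, where

$$4d_0\le|z_i|\le\pi,\qquad d_i=\min(|z_i|/4,d_*).$$

Here $\theta_0$ is supported in $(-5,5)$, the other $\theta_i$ are supported in $(-\frac12,\frac12)$, and their derivatives of each order are uniformly bounded. Let $q_i(t)$ be the integral of $\kappa(z)e^{-\mathrm itz}$ against the $i$th function. Then $q(k)=\sum_{i\ge0}q_i(k)$ at integers.

For the central piece, expanding $\kappa$ gives

$$|q_0^{(l)}(t)|\le C_l\|q\|_\infty d_0^{l+1}\sum_k(1+d_0|k-t|)^{-2}\le C_ld_0^l.$$

For $i\ge1$, take $y_0=a+d_i$ if $z_i>0$, and $y_0=b-d_i$ if $z_i<0$. Since $b-a\le2$ and $4d_i\le|z_i|\le\pi$, packets with center $y_0-z_i$ and width $d_i$ are exterior to $I$. Apply (10) to $(v+z_i/d_i)^l\theta_i(v)$. As $|z_i|/d_i$ is bounded, we get

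$$|q_i^{(l)}(t)|\le C_lJ^{-s}d_i^l(|t|+1/d_i)^s.$$

Let $R_i$ be the Taylor polynomial of $q_i$ at zero of degree $\lceil s\rceil-1$. Then $|q_i(t)-R_i(t)|\lesssim J^{-s}|t|^s$. For $|t|\le1/d_i$ this is Taylor's theorem, and for larger $|t|$ each term obeys the bound separately. Also $|R_i^{(l)}|\le C_lJ^{-s}H^{s-l}$ on $[-H,H]$. Define

$$\rho(t)=\exp\{t^2\log^2J/(2J^2)\}\Big(q_0(t)+\sum_{i\ge1}R_i(t)\Big).$$

On $[-H,H]$, the $l$th derivative of the exponential factor is $O(H^{-l})$. Since $J^{-s}H^s\log J\le(\log J)^{-3}$, (11) follows. The function $\rho$ is normalized because $\kappa$ is real and $q(0)=1$.

It follows that $\rho'(0)=\mathrm ic$ with $c$ real and $|c|\lesssim d_0$. The last claim follows from a second order expansion of $\rho$, together with (11) and $s\ge2$. ∎

### A.4. Proof of Theorem 1

By Lemma 1 and the condition on $J$, w.p.a.1

$$\|(\hat M_K-M_K)T_uf\|\le J^{-s}\|f\|\quad\text{for all }f\in\mathcal T_J\text{ and }\|u\|_\infty\le\zeta(J).$$

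We work on this event. By Assumption 2 (i), the pair $u(k)=e^{-\mathrm ika}/\phi(k)$, $L=b-a$ satisfies (2). Hence $I'=[a,a+\tilde L]\subset I$.

Put $r(k)=e^{\mathrm ika}\phi(k)\tilde u(k)$ and $q=r\chi_J$. For a packet $p$, apply (2) to $(T_{\chi_J}p)(\cdot+a)$. With (5) and (9), this gives

$$|T_qp|_I\lesssim\|p^\circ1_{I'}\|_{(-s)}+J^{-s}+K^{-s}\|q\|_\infty.\tag{12}$$

We first bound $\|q\|_\infty$. Fix any $z_0$. The interval $[a+d_*,b-d_*]-z_0$ has length at least $18d_*$. It therefore contains a point $x_0$ at distance at least $3d_*$ from both endpoints of $I'$. For $p=p_{x_0,\tau,d_*}$, the function $p^\circ1_{I'}$ is either $0$ or $p^\circ$. By (8) and (9), $\|p^\circ1_{I'}\|_{(-s)}\lesssim\langle\tau\rangle^{-s}$.

Insert (12) into (10) with $t=k$ and $|k|\le J$, and sum over a fixed partition of unity on $\mathbb T$ at scale $d_*$. We obtain

$$\|q\|_\infty\lesssim1+(J/K)^s\|q\|_\infty.$$

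As $J/K\to0$, it follows that $\|q\|_\infty\lesssim1$.

If $p$ is exterior to $I$ and has width at least $h=1/H$, then $p^\circ1_{I'}=0$. So (12) gives $|T_qp|_I\lesssim J^{-s}$. Lemma 3 with $d_0=h$ now gives (7). Since $\zeta(1/h)\le\zeta(J)=o(J^{-2}\sqrt n)$, Lemma 2 completes the proof. ∎

### A.5. Proof of Theorem 2 (i)

Fix a large integer $S$, on which constants may depend. Let $\Lambda$ be the largest integer such that

$$J^{2s+2\alpha+1/2}\Lambda^7\le n,\qquad J=\Lambda^{S+2}.$$

Put $J_1=J$ and $J_{j+1}=J_j/\log^2J_j$. For large $n$, $J_{S+1}\ge\Lambda^{S+1}$.

**Estimating squared norms.** Let $Q(f)=\|M_Jf\|^2$. Split the sample into $S$ parts. Split each part into $B=\lceil\log^2n\rceil$ pairs of groups of size $n'\asymp n/\log^2n$. Each pair gives independent versions $\hat M',\hat M''$ of $\hat M_J$. Let $\hat Q_j(f)$ be the median of $\operatorname{Re}\langle\hat M'f,\hat M''f\rangle$ over the pairs in part $j$. This use of medians goes back to Nemirovsky and Yudin (1983).

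Fix a subspace $V\subset\mathcal T_J$ of dimension $\nu$. We claim that, with probability at least $1-e^{-B/8}$,

$$|\hat Q_j(f)-Q(f)|\le\tfrac12Q(f)+C\nu^2J^{1/2}\|f\|^2/n'\quad\text{for all }f\in V.\tag{13}$$

Write $\Delta'=\hat M'-M_J$ and $\Delta''=\hat M''-M_J$. For fixed unit vectors $v,v',g$, the bound on the density gives $E|\langle\Delta'v,g\rangle|^2\lesssim1/n'$. By independence, $E|\langle\Delta'v,\Delta''v'\rangle|^2\lesssim J/n'^2$. Sum these bounds over orthonormal bases of $V$ and $M_JV$, and apply Markov's inequality. With probability at least $3/4$, for all $f\in V$,

$$|\langle\hat M'f,\hat M''f\rangle-Q(f)|\lesssim\nu\|f\|\{Q(f)/n'\}^{1/2}+\nu J^{1/2}\|f\|^2/n'.$$

By Hoeffding's inequality, more than half of the pairs have this property with the stated probability. This proves (13).

**Test functions.** At stage $j\le S$ we use packets $p$ with width in $[\Lambda^{-j},d_*]$. Round $(x,t,d)$ to a grid of mesh $J^{-2s-1}$ and apply $T_{\chi_{J_j}}$. Then delete the frequencies outside

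$$\Omega=\{k:|k|\le J_j,\ |k-t|\le\Lambda^{j+1}\},$$

where $t$ is the rounded frequency. Call the result $\tilde p$. By (8) and differentiation in $(x,t,d)$,

$$\|\tilde p-T_{\chi_{J_j}}p\|\lesssim J^{-s-1}.\tag{14}$$

Since $\Omega$ is empty when $|t|>2J$, there are only polynomially many pairs $(\tilde p,\Omega)$.

Let $I'$ be an arc with endpoints on the grid, and let $\mathcal T_\Omega$ be the span of $\{e_k:k\in\Omega\}$. Let $\mathcal N$ consist of those $F\in\mathcal T_\Omega$ of the form $F=G^{(s)}$, where $G$ has mean zero and $G,\dots,G^{(s-1)}$ vanish at both endpoints of $I'$. For such $F$ we have $F1_{I'}=(G1_{I'})^{(s)}$, so

$$\|F1_{I'}\|_{(-s)}\le\|G\|=\|F\|_{(-s)}.\tag{15}$$

Let $\mathcal Z$ be the orthogonal complement of $\mathcal N$ in $\mathcal T_\Omega$ for the norm $\|\cdot\|_{(-s)}$. Its dimension is at most $2s+1$.

**The estimator.** Start with $u_0\equiv1$. At stage $j$, divide the positive integers into consecutive blocks of length $\Lambda^{\max(j-2,0)}$. Call $(u,I')$ *acceptable* if the following hold, with $u$ defined on $|k|\le J_j$.

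- (a) $u=u_{j-1}v$, where $v$ is normalized and is a polynomial of degree less than $N=(s+1)(S+2)$ on each block.
- (b) $(2C_0)^{-1}\le|u(k)|\langle k\rangle^{-\alpha}\le2C_0$.
- (c) For every stage-$j$ packet $p$ exterior to $I'$, there is $z\in\mathcal Z$ with $\|z\|_{(-s)}\le J_j^{-s}$ and $\hat Q_j(T_u(\tilde p+z))\le J_j^{-2s}$.

Let $(u_j,I_j)$ be an acceptable pair with the shortest arc. If there is none, set $\hat m=0$. Finally, apply Steps 2 and 3 with $\tilde u=u_S$, $h=\Lambda^{-S}$ and $D\asymp n^{1/(2s+2\max(s_1,\alpha)+1)}$.

**Sampling error.** Each $\Omega$ meets $O(\Lambda^3)$ blocks or reflected blocks. For given $(\tilde p,\Omega,I')$, all functions $T_u(\tilde p+z)$ in (c) therefore lie in one space of dimension $O(\Lambda^3)$. This space depends only on the earlier parts of the sample. The functions have norm $\lesssim J^\alpha$, because $\|z\|\le1$. By (13), a union bound and the choice of $\Lambda$, w.p.a.1

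$$|\hat Q_j-Q|\le\tfrac12Q+o(J^{-2s})\tag{16}$$

at all these functions and at all stages. We work on this event.

We prove by induction that, for some real $c_j$, the sequence $r_j(k)=e^{-\mathrm ikc_j}\phi(k)u_j(k)$ satisfies the hypotheses of Lemma 3 with $J_j$ in place of $J$ and $d_0=\Lambda^{-j}$.

**An acceptable arc no longer than $I$ exists.** If $j=1$, take $v=1/\phi$ and $c=0$.

If $j\ge2$, take $c=c_{j-1}$, and let $\rho$ be the function on $[-J_j,J_j]$ that Lemma 3 gives for $r_{j-1}$. By (b), $|r_{j-1}|\ge1/(2C_0^2)$. So (11) shows that $|\rho|$ is bounded away from zero on the whole interval. On each block, let $v$ be the Taylor polynomial of $1/\rho$ of degree $N-1$ at the left endpoint. Then $|v-1/\rho|\lesssim\Lambda^{-N}=J^{-s-1}$.

In both cases, put $u=u_{j-1}v$ and $r(k)=e^{-\mathrm ikc}\phi(k)u(k)$. Uniformly in $|k|\le J_j$,

$$|r(k)-1|=o(1)(\langle k\rangle/J_j)^s.\tag{17}$$

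In particular, (a) and (b) hold.

Let $I'$ be the largest grid arc contained in $I+c$, and let $p$ be exterior to $I'$. Then $p^\circ$ vanishes on $I+c$, so $\|\tilde p1_{I+c}\|\lesssim J^{-s-1}$ by (9) and (14). By (17), $\|T_{r-1}\tilde p\|_{(-s)}=o(J_j^{-s})$.

Since $|r-1|\le1/2$, the compression of $T_r$ to $\mathcal Z$ has an inverse of norm at most two. We can therefore choose $z\in\mathcal Z$ with

$$F=T_{r-1}\tilde p+T_rz\in\mathcal N,\qquad\|z\|_{(-s)}+\|F\|_{(-s)}=o(J_j^{-s}).$$

The set $(I+c)\setminus I'$ has measure at most $2J^{-2s-1}$, and $\|F\|_\infty\lesssim J^{s+1/2}\|F\|_{(-s)}$. With (15), this gives $\|F1_{I+c}\|_{(-s)}=o(J_j^{-s})$.

Now $T_{\phi u}(\tilde p+z)=(\tilde p+F)(\cdot+c)$. Assumption 2 (i) thus gives $Q(T_u(\tilde p+z))=o(J_j^{-2s})$, and (c) follows from (16).

**The selected filter satisfies the induction claim.** We have shown that $I_j$ is no longer than $I$. Choose $c_j$ with $I_j\subset I+c_j$. By (b) and Assumption 3, $|r_j|\le2C_0^2$.

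Let $p'$ be a stage-$j$ packet exterior to $I$. Then $p=p'(\cdot-c_j)$ is exterior to $I_j$. For the $z$ given by (c), inequalities (16) and (5) with $K=J$ imply

$$|T_{\phi u_j}(\tilde p+z)|_I\lesssim J_j^{-s}.$$

Also $|T_{\phi u_j}z|_I\lesssim\|z\|_{(-s)}\le J_j^{-s}$. By (14),

$$|T_{r_j\chi_{J_j}}p'|_I=|T_{\phi u_j\chi_{J_j}}p|_I\lesssim J_j^{-s},$$

which completes the induction.

**The rate.** Lemma 3 at stage $S$ gives (7) with

$$h\asymp n^{-S/\{(S+2)(2s+2\alpha+1/2)+7\}}.$$

As $S\to\infty$, this exponent tends to $\gamma_2/2$, which exceeds $1/(2s+2\alpha+1)$. For large $S$ we thus have $h^2\lesssim n^{-\gamma_2+\eta}$ and $Dh\to0$. Also $h^{-\alpha-2}=o(\sqrt n)$. Lemma 2 and the bounds on $Z_D$ in Section 3.1 give the result. ∎

### A.6. Proof of Theorem 2 (ii)

In every construction, $Y$ given $(X^*,W,\epsilon)$ is normal with mean $E[m(X^*)|W]$ and variance one. Then $E[U|W]=0$. Fix an integer $N\ge\max(s,\alpha,3)$.

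Let $\epsilon^\circ$ be the difference of two independent gamma variables with shape $\alpha/2$ and unit scale. Its characteristic function is $(1+t^2)^{-\alpha/2}$, and its density satisfies $f_\circ(x)\gtrsim e^{-3|x|/2}$. If $g=G^{(N)}$ with $G$ supported in $[-1,1]$, then for $0<h\le1$,

$$\int(g*f_\circ)^2e^{3|x|/2}dx\lesssim h^{2\alpha}\big(\|g\|^2+h^{-2N}\|G\|^2\big).\tag{18}$$

This follows from Plancherel's identity on the lines $t\pm3\mathrm i/4$, using $g$ for $|t|>1/h$ and $G$ for $|t|\le1/h$.

**A reference first stage.** The function $\mathcal G=4+\sum_{k\ne0}|k|^{-s}e_k$ is positive and bounded. Put $\mathcal K(x,w)=\psi(x)\psi(w/4)\mathcal G(w-x)$. This kernel maps $f$ to a function with $L_2$ norm $\asymp\|\psi f\|_{(-s)}$ and $H^s$ norm $\lesssim\|\psi f\|$.

For an interval $E$ with center $x_E$ and half-length $l$, write $2E$ for its concentric double. Define the block

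$$\mathcal K_E(x,w)=l^{s-1}\mathcal K\Big(\frac{x-x_E}l,\frac{w-w_E}{\lambda l}\Big),$$

where $\lambda>0$ is fixed and $w_E$ is free. For $g$ supported in $[-1,1]$ we have $\|g\|_{(s)}\asymp\|g^{(s)}\|$. By scaling, the operator $A_E$ of the block therefore satisfies

$$|f|_E\lesssim\|A_Ef\|\lesssim|f|_{2E},\qquad\|A_Ef\|_{H^s}\lesssim\|f1_{2E}\|,\qquad\|\mathcal K_E\|\lesssim l^s.\tag{19}$$

Let $I_0=[-\frac12,\frac12]$, and take a Whitney cover $\{E_i\}$ of its interior. That is, the middle halves of the $E_i$ cover the interior, the $2E_i$ lie in it with bounded overlap, and each length is comparable to the distance from $2E_i$ to $\partial I_0$. Then

$$\sum_i|f|_{2E_i}^2\lesssim|f|_{I_0}^2\lesssim\sum_i|f|_{E_i}^2.\tag{20}$$

The first inequality follows by duality from bounded overlap. For the second, decompose a test function as $g=\sum\theta_ig$ with a partition of unity subordinate to $\{E_i\}$. Hardy's inequality gives

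$$\sum_i\|(\theta_ig)^{(s)}\|^2\lesssim\sum_{j\le s}\|\operatorname{dist}(\cdot,\partial I_0)^{j-s}g^{(j)}\|^2\lesssim\|g^{(s)}\|^2.$$

Choose $\lambda$ and the $w_{E_i}$ so that the blocks have disjoint $w$-supports in $[0,\frac13]$. Let $\omega\in C_c^\infty(\operatorname{int}I_0)$ satisfy $\omega\ge\psi(8\,\cdot)$ and $\|\omega\|_{(s)}\lesssim1$. Define a density on $I_0\times[0,1]$ by

$$f^0(x,w)\propto\omega(x)+\sum_i\mathcal K_{E_i}(x,w),$$

and let $A^0$ be its operator. On $[\frac23,1]$ only the term $\omega$ is present, so the norm of $A^0f$ there controls $|\int f\omega|$. With $\mathcal W=[0,\frac13]\cup[\frac23,1]$, (19) and (20) give

$$\|A^0f\|\asymp\|(A^0f)1_{\mathcal W}\|\asymp|f|_{I_0},\qquad\|A^0f\|_{H^s}\lesssim\|f1_{I_0}\|.\tag{21}$$

Since $|f|_{I_0}\le\|f1_{I_0}\|_{(-s)}$, Assumption 2 holds. The density $f^0$ is bounded, and it is bounded below on $[-\frac18,\frac18]\times[0,1]$. Every density of $(X,W)$ used below is consequently $\gtrsim e^{-3|x|/2}$.

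**The bound $n^{-\gamma_1}$.** Take $\omega=\psi(8\,\cdot)$ and $\epsilon=\epsilon^\circ$. Divide $[-\frac18,\frac18]$ into $2\nu$ equal cells. On cell $i$, place a rescaled copy $g_i$ of the $N$th derivative of a fixed smooth bump, with $\|g_i\|=1$. For $\sigma\in\{-1,1\}^\nu$, put

$$v_\sigma=\nu^{-1/2}\sum_{i\le\nu}\sigma_ig_i,\qquad v_*=\nu^{-1/2}\sum_{i>\nu}g_i.$$

These functions are bounded, and their norms $\|\cdot\|_{(t)}$ are $\lesssim\nu^t$ for each $t\ge0$. Integration by parts and (21) give $\|A^0g_i\|+\|A^0v_\sigma\|\lesssim\nu^{-s}$.

In the first family, the density is $f^0$ and $m_\sigma=\nu^{-s_1}v_\sigma$. Changing one sign gives Kullback–Leibler divergence $\lesssim\nu^{-2s-2s_1-1}$ per observation.

In the second family, for a small constant $\vartheta>0$, take

$$f^\sigma(x,w)=f^0(x,w)-\vartheta v_*(x)(A^0v_\sigma)(w),\qquad m_\sigma=\nu^{-s_1}(v_*+\vartheta v_\sigma).$$

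Then $f^\sigma\ge f^0/2$ is a density with the same $W$-marginal. The change in $Af$ has $L_2$ norm $\lesssim\vartheta|f|_{I_0}$ and $H^s$ norm $\lesssim\|f1_{I_0}\|$, so Assumption 2 still holds. The new operator maps $m_\sigma$ to $\nu^{-s_1}A^0v_*$, so the law of $Y$ given $(X,W)$ does not depend on $\sigma$. By (18) with $h=1/\nu$, changing one sign gives divergence $\lesssim\nu^{-2s-2\alpha-1}$ per observation.

In both families, $\|m_\sigma-m_{\sigma'}\|^2$ is a constant times $\nu^{-2s_1-1}$ times the Hamming distance. Choose $\nu\asymp n^{1/(2s+2s_1+1)}$ and $\nu\asymp n^{1/(2s+2\alpha+1)}$, respectively. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ has expected Hamming loss $\gtrsim\nu$ for some $\sigma$. The loss is at most $\nu$, so it is $\gtrsim\nu$ with probability bounded away from zero. Taking the $m_\sigma$ nearest to $\hat m$ gives the bound $n^{-\gamma_1}$, with a fixed error distribution.

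**The bound $n^{-\gamma_2}$: construction.** Let $h$ be small, $\Gamma=2N+5$, $x_h=\frac12-\Gamma h$, and $E=[x_h-h,x_h+h]$. Define $f^0$ with

$$\omega(x)=\psi(8x)+h^{s-1/2}\psi\Big(\frac{x-x_h}{(N+2)h}\Big),$$

which satisfies $\|\omega\|_{(s)}\lesssim1$. Let $(X^0,W)$ have density $f^0$. Let $\xi$ be an independent Bernoulli variable with a small fixed mean $\pi_0\in(0,\frac14]$.

The *null structure* has

$$X^*=X^0+\pi_0h,\qquad\epsilon=\epsilon^\circ+h(\xi-\pi_0),\qquad m(x)=x^2+\pi_0(1-\pi_0)h^2.$$

It belongs to $\mathcal P$, since the characteristic function of $\xi$ has modulus at least $1/2$.

Let $\tau f=f(\cdot+h)$ and $R=1-\pi_0+\pi_0\tau$. The pair $(X^0+h\xi,W)$ has operator $A^0R$. Take $\nu\asymp1/h$ copies $A_{E,i}$ of the block for $E$, with disjoint $w$-supports in $[\frac13,\frac23]$. The *alternative structure* $\sigma\in\{-1,1\}^\nu$ has error $\epsilon^\circ$, structural function $m(x)=x^2$, interval $I_1=[-\frac12,\frac12+h]$, and operator

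$$A^\sigma=A^0R+\vartheta\nu^{-1/2}\sum_{i\le\nu}\sigma_iA_{E,i}(\tau-1)^N.$$

The kernel of the perturbation integrates to zero in $x$. It is bounded by $C\vartheta h^{s-1/2}$ and vanishes for $|x-x_h|>(N+2)h$. For small $\vartheta$, the second term of $\omega$ dominates it. The kernel of $A^\sigma$ is then a bounded density that is at least $f^0/2$.

**Verification of Assumption 2.** The upper bounds follow from (19) and (21). Looking first at $\mathcal W$ and then at $[\frac13,\frac23]$, we also get

$$\|A^\sigma f\|\gtrsim|Rf|_{I_0}+|(\tau-1)^Nf|_E.\tag{22}$$

We show that the right side controls $|f|_{I_1}$. As a polynomial in $\tau$, $R$ has a single root, which differs from one. Hence $\tau^\Gamma=c(\tau-1)^N+P(\tau)R$ for a constant $c$ and a polynomial $P$ of degree less than $\Gamma$. Let $E'=E+\Gamma h=[\frac12-h,\frac12+h]$. Since $E+jh\subset I_0$ for $0\le j<\Gamma$,

$$|f|_{E'}=|\tau^\Gamma f|_E\lesssim|(\tau-1)^Nf|_E+|Rf|_{I_0}.\tag{23}$$

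A test function $g$ on $I_1$ vanishes near the right endpoint of $E'$. So $\|g^{(j)}1_{E'}\|\le(2h)^{s-j}\|g^{(s)}\|$ for $j\le s$. Splitting $g$ with a smooth cutoff at scale $h$ inside $I_0\cap E'$ therefore gives

$$|f|_{I_1}\le C_s(|f|_{I_0}+|f|_{E'}),$$

where $C_s$ depends only on $s$. Also $(1-\pi_0)|f|_{I_0}\le|Rf|_{I_0}+\pi_0|f|_{I_1}$. Choose $\pi_0$ with $C_s\pi_0/(1-\pi_0)\le1/2$. Then (22) and (23) give $|f|_{I_1}\lesssim\|A^\sigma f\|$. Every alternative thus belongs to $\mathcal P$.

**Comparison of the distributions.** We average over random signs, as in Ingster and Suslina (2003). The operator $(\tau-1)^N$ annihilates quadratics. So $E[Y|W]=E[(X^0+h\xi)^2|W]$ under the null and under every alternative, and only the law of $(X,W)$ changes.

Write its density as $p_0$ under the null and $p_0+\sum_i\sigma_i\delta_i$ under alternative $\sigma$. The $\delta_i$ have disjoint supports and integrate to zero. The kernel of $A_{E,i}(\tau-1)^N$ is an $N$th difference in $x$ of a block. It thus equals $\partial_x^NG$ with $\|G\|\le h^N\|\mathcal K_E\|$. By (18) and (19),

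$$b_i=\iint\delta_i^2/p_0\lesssim\nu^{-1}h^{2s+2\alpha}.$$

Let $\chi^2$ be the chi-squared divergence of the uniform mixture of alternatives from the null, for $n$ observations. With independent uniform sign vectors $\sigma,\sigma'$,

$$1+\chi^2=E\Big(1+\sum_i\sigma_i\sigma_i'b_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_ib_i^2\Big)\le\exp\big(Cn^2h^{4s+4\alpha+1}\big).$$

Take $h$ to be a small multiple of $n^{-2/(4s+4\alpha+1)}$. The total variation distance between the null and the mixture is then at most $1/2$. Their structural functions differ by $\pi_0(1-\pi_0)h^2\asymp n^{-\gamma_2}$ on $[-\frac14,\frac14]$, which lies in both intervals. Every estimator therefore has error $\gtrsim n^{-\gamma_2}$ with probability at least $1/4$ under one of these structures. ∎
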